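# Short proofs and a correction for Slater-type multiplier theorems in infinite convex programming

Claude

*Autonomous unpublished manuscript*

We consider the convex program

(P) $\quad \inf\{f(x): g_1(x)\in -S_1,\ g_2(x)\in -S_2,\ x\in C\}$

in Banach spaces, where $f,g_1,g_2$ are continuous and some feasible point satisfies Slater's condition for $g_1$. Jeyakumar and Wolkowicz stated Karush–Kuhn–Tucker theorems for (P) in three settings. We give short proofs, at full strength, in two of them. In the first, $g_2$ is affine, $S_2$ is a finite dimensional polyhedral cone, and a quasi relative interior condition or the weaker "simple" constraint qualification holds. In the second, $g_2$ is an affine equality constraint, $C$ is closed, and a strong quasi relative interior condition holds. Their theorem for the third setting, which assumes a locally compact polar cone, is false as printed. We give two counterexamples. We then prove it with a symmetric form of its constraint qualification and an added tangent cone condition, and show that neither change can be omitted. In all three settings the multiplier for $g_2$ is constructed algebraically and is then seen to be continuous.

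*Key words:* Constraint qualifications, Lagrange multipliers, convex programming, partially finite programs, quasi relative interior, automatic continuity.

## 1. Introduction

Jeyakumar and Wolkowicz [8] extended the constraint qualifications of Borwein and Lewis [2] and of Borwein and Wolkowicz [4] to (P). Their main results are Theorem 4.1 (locally compact polar cone), its Corollaries 4.1 and 4.2 (partially finite programs), and Theorem 5.1 (affine equality constraints). Each is proved by arguing that a sum of two polar cones is closed.

**Theorem 4.1 of [8] cannot be proved as stated, because it is false**, already in $\mathbb R^3$. We know of no earlier record of this. We prove a corrected version, which covers every case in which the two unjustified steps of the printed proof are valid. The two corollaries and Theorem 5.1 of [8] are true, and we prove them with no added hypothesis.

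The proofs have three steps. One separation linearizes $f$ and $g_1$ together. The Hahn–Banach theorem then gives a linear, possibly discontinuous, multiplier for $g_2$. Finally, a few lines show that this multiplier is continuous. We use no subdifferential sum rule, conjugate function, or criterion for a sum of cones to be closed.

For polyhedral constraints, the closest earlier work is that of Ng and Song [10] and of Cuong, Mordukhovich, Nam and Sandine [5]. They prove a separation theorem by passing to a quotient space and applying Rockafellar's polyhedral separation theorem [12, Theorem 20.2]. In [5] this is then applied in $X\times\mathbb R$ to split the normal cone. We keep Rockafellar's idea of working in the span of the nonpolyhedral set, but Farkas' lemma replaces both separation theorems.

For equality constraints, [8] invokes the Attouch–Brezis theorem [1]. The streamlined proof of that theorem in [9] uses uniform boundedness, weak\* compactness and the Krein–Šmulian theorem. The other standard route is the Robinson–Ursescu theorem [11, 15], proved by a category argument and convex series (cf. [7]). Closest to our argument, de Jeu and Messerschmidt [6, Proposition 3.1] symmetrize the image of the unit ball of a cone, prove that its gauge is a complete norm, and apply Banach's theorem. We use the same symmetrization. In place of the completeness proof we use the familiar map that presents a Banach space as a quotient of an $\ell^1$ space, which reduces this step to one paragraph.

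The individual devices are classical. Lemma 2.1 is a perturbation argument in the manner of [13], and Lemma 2.2 is the sublinear functional argument behind M. Riesz's extension theorem (see [14] for this approach to multipliers). Our contribution is the short route through them, together with the correction.

Section 2 contains the two lemmas and Section 3 recalls the constraint qualifications. Section 4 treats the locally compact and partially finite cases, Section 5 treats equality constraints, and Section 6 summarizes the results.

## 2. Preliminaries and two multiplier lemmas

As in [8], $X,Y_1,Y_2$ are real Banach spaces, $C\subset X$ is convex, and $S_i\subset Y_i$ are convex cones containing $0$. The function $f:X\to\mathbb R$ is continuous and convex. Each $g_i:X\to Y_i$ is continuous and $S_i$-convex, that is,
$$tg_i(x)+(1-t)g_i(x')-g_i(tx+(1-t)x')\in S_i\qquad(0\le t\le1).$$
A program without $g_1$ is covered by taking $g_1\equiv-1$ and $S_1=\mathbb R_+$.

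We write $B$ for the closed unit ball of $X$. For a set $G$, $G^+$ is the cone of continuous linear functionals that are nonnegative on $G$, while $G^-=-G^+$ and $G^\perp=G^+\cap G^-$. Let $D=g_2^{-1}(-S_2)$ and let $F$ be the feasible set. Fix $x^*\in F$ and put
$$K=\operatorname{cone}(C-x^*),\qquad L=\operatorname{cone}(D-x^*).$$
By convexity, $K\cap L=\operatorname{cone}(C\cap D-x^*)$ and $K-L=\operatorname{cone}(C-D)$.

We study the system
$$0\in\partial f(x^*)+\partial(\lambda_1g_1)(x^*)+\partial(\lambda_2g_2)(x^*)-K^+,\qquad \lambda_i\in S_i^+,\quad \lambda_ig_i(x^*)=0. \tag{KKT}$$
If it is consistent, adding the subgradient inequalities gives
$$f(x)-f(x^*)\ge-\lambda_1g_1(x)-\lambda_2g_2(x)\ge0\qquad(x\in F).$$
So only necessity needs proof.

Besides the Hahn–Banach theorem, in its analytic and separation forms, we use the following textbook facts.

- *Half-spaces.* A convex cone properly contained in a finite dimensional space lies in a closed half-space bounded by a hyperplane through $0$. In particular, it is not dense.
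- *Farkas' lemma.* If $\varphi,\varphi_1,\dots,\varphi_n$ are linear functionals on a vector space and $\varphi\ge0$ wherever all $\varphi_i\ge0$, then $\varphi$ is a nonnegative combination of the $\varphi_i$.
- *Open mapping theorem.* A bounded linear surjection between Banach spaces is open.
- *Uniform boundedness* (for Theorem 4.1(a) only). Weak\* compact subsets of $X^*$ are norm bounded.

**Lemma 2.1.** *Suppose that $x^*$ solves* (P) *and that*
$$g_1(\hat x)\in-\operatorname{int}S_1\quad\text{for some }\hat x\in F. \tag{S}$$
*Then there are $\lambda_1\in S_1^+$ with $\lambda_1g_1(x^*)=0$ and $\xi\in\partial f(x^*)+\partial(\lambda_1g_1)(x^*)$ with $\xi\in(K\cap L)^+$.*

**Proof.** Let $\Omega$ be the set of $(u,v,y,r)\in X\times X\times Y_1\times\mathbb R$ such that, for some $x\in C\cap D$,
$$r>f(x+u)-f(x^*),\qquad y-g_1(x+v)\in\operatorname{int}S_1 .$$
This set is open and convex, and it misses $0$ because $x^*$ is optimal. Hence some continuous linear functional $\alpha r+\lambda_1y-\varphi u-\psi v$ is positive on $\Omega$. By (S), $(0,0,0,r)\in\Omega$ for all large $r$. So $\alpha>0$, and we normalize $\alpha=1$. Passing to the closure of $\Omega$ gives
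$$f(x+u)-f(x^*)+\lambda_1\big(g_1(x+v)+s\big)\ge\varphi u+\psi v$$
for all $x\in C\cap D$, $u,v\in X$ and $s\in S_1$.

Scaling $s$ shows that $\lambda_1\in S_1^+$. Now take $s=0$ and $x=x^*$. The choice $u=v=0$ gives $\lambda_1g_1(x^*)\ge0$, hence $\lambda_1g_1(x^*)=0$. The choice $v=0$ gives $\varphi\in\partial f(x^*)$, and $u=0$ gives $\psi\in\partial(\lambda_1g_1)(x^*)$. Finally, for any $x\in C\cap D$, taking $s=0$ and $u=v=x^*-x$ gives $(\varphi+\psi)(x-x^*)\ge0$. Put $\xi=\varphi+\psi$. □

Under (S), it therefore suffices to solve the following problem. *Given $\xi\in(K\cap L)^+$, find $\lambda_2$ and $\eta$ such that*
$$\lambda_2\in S_2^+,\qquad\lambda_2g_2(x^*)=0,\qquad\eta\in\partial(\lambda_2g_2)(x^*),\qquad\xi+\eta\in K^+. \tag{2.1}$$
The tool for this involves no topology.

**Lemma 2.2.** *Let $M:X\to Z$ be a linear map into a vector space. Let $Q\subset X$ and $P\subset Z$ be convex cones such that $V=MQ+P$ is a subspace. Let $\xi$ be a linear functional with $\xi q\ge0$ whenever $q\in Q$ and $Mq\in-P$. Then some linear $\lambda:V\to\mathbb R$ satisfies $\lambda\ge0$ on $P$ and $\xi+\lambda M\ge0$ on $Q$.*

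**Proof.** For $y\in V$ put
$$p(y)=\inf\{\xi q: q\in Q,\ Mq+y\in-P\}.$$
Admissible $q$ exist because $-y\in MQ+P$. If $q$ is admissible for $y$ and $q'$ for $-y$, then $\xi(q+q')\ge0$. So $p$ is finite, and it is clearly sublinear. By the Hahn–Banach theorem there is a linear $\lambda\le p$. For $q\in Q$ and $s\in P$, the point $q$ is admissible for $y=-Mq-s$. Hence $\xi q+\lambda(Mq+s)\ge0$. Take $q=0$, then $s=0$. □

## 3. The constraint qualifications

A point $x$ of a convex set $G$ lies in $\operatorname{qri}G$ if $\overline{\operatorname{cone}}(G-x)$ is a subspace. It lies in $\operatorname{sqri}G$ if $\operatorname{cone}(G-x)$ is a closed subspace. Each qualification of [8] consists of (S) and one further requirement.

| Name | Requirement in addition to (S) |
|---|---|
| (CQ1) | $\hat x\in\operatorname{qri}C$ |
| (SCQ1) | $\hat x\in\operatorname{sqri}C$ |
| (CQ2) | $K^+\cap L^-\subset K^\perp$ |
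| (CQ3) | the only face of $C$ containing $F$ is $C$ |
| (CQ4) | $\overline{K-L}$ is a subspace |
| (SCQ4) | $K-L$ is a closed subspace |
| (CQ5) | $b\in\operatorname{sqri}A(C)$, where $g_2(x)=Ax-b$ and $S_2=\{0\}$ |

In [8], (CQ2) is written $\mathbb P_C^==\emptyset$, where $\mathbb P_C^=$ consists of the members of a generating set of $K^+$ that lie in $L^-\setminus K^-$. We take the generating set to be all of $K^+$. Remark 4.2 shows that an arbitrary choice will not do.

Condition (CQ4) is the symmetric form of (CQ2): by the bipolar theorem it says that $K^+\cap L^-\subset K^\perp\cap L^\perp$. The two coincide when $K^\perp=\{0\}$.

**Proposition 3.1.** *Each of* (CQ1), (CQ3) *and* (CQ4) *implies* (CQ2).

**Proof.** For (CQ4) this was just noted. Let $\varphi\in K^+\cap L^-$. Then $\varphi c\ge\varphi d$ for all $c\in C$ and $d\in D$, so every point of $F$ minimizes $\varphi$ over $C$. Under (CQ1), $\varphi$ is nonnegative, hence zero, on the subspace $\overline{\operatorname{cone}}(C-\hat x)$. Under (CQ3), the minimizers form a face containing $F$, which must be $C$. In both cases $\varphi$ is constant on $C$. □

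## 4. Characterization of optimality I

Theorem 4.1 of [8] asserts that (KKT) characterizes optimality under (CQ2) and the following two assumptions:

(LC) $L^+$ is weak\* locally compact.

(R) Every $\eta\in L^-$ belongs to $\partial(\lambda_2g_2)(x^*)$ for some $\lambda_2\in S_2^+$ with $\lambda_2g_2(x^*)=0$.

These are (4.1a) and (4.1b) of [8], since the subgradients in (R) always form a convex cone contained in $L^-$.

The printed proof has two gaps. It infers $K^+\cap L^-=\{0\}$ from (CQ2). It also applies a formula for closed cones to $C-x^*$ and $D-x^*$, which tacitly assumes
$$\overline{K\cap L}=\overline K\cap\overline L. \tag{T}$$
Each gap gives a counterexample. In both examples $g_1\equiv-1$ and $x^*=0$.

**Example 4.1.** Let $X=Y_2=\mathbb R^3$ and $\Lambda=\{x:x_3\ge(x_1^2+x_2^2)^{1/2}\}$. Take
$$S_2=\Lambda,\qquad g_2(x)=-x,\qquad C=\{x:x_3=x_1\},\qquad f(x)=x_2.$$
Then $F=\{(t,0,t):t\ge0\}$, so $0$ is optimal. Since $C$ is a subspace, (CQ1), (CQ2) and (CQ3) hold. Since $L=\Lambda=\Lambda^+$, so do (LC), (R) and (T). But (KKT) requires $\lambda_2=(-t,1,t)\in\Lambda$ for some real $t$, which is impossible.

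**Example 4.2.** Let $X=Y_2=\ell^2$ and $a=(4^{-n})_{n\ge1}$. Take
$$S_2=\ell^2_+,\qquad g_2(x)=x-a,\qquad C=\{x: x_{n+1}\ge x_n/2\ge0\text{ for all }n\},\qquad f(x)=-x_1.$$
A nonzero $x\in C$ satisfies $x_n\ge c\,2^{-n}$ for some $c>0$ and all large $n$. So $F=\{0\}$, and $0$ is optimal. As $\pm4^{-n}e_n\in D$, we have $L^+=\{0\}$. Hence (CQ2), (CQ4), (LC) and (R) hold. But $\lambda_2\ge0$ and $\lambda_2a=0$ force $\lambda_2=0$. Then (KKT) requires $-e_1\in C^+$, which fails because $(2^{-n})\in C$.

In the second example $C$ is even a closed cone with $C^\perp=\{0\}$. Indeed, it contains $u_k=\sum_{j\ge0}2^{-j}e_{k+j}$, and $e_k=u_k-u_{k+1}/2$.

Part (a) of the next theorem is the corrected statement. Part (b) is a variant that does not assume (T). Its hypothesis is of the compactly epi-Lipschitzian type studied in [3], and it holds, for instance, if $\operatorname{int}D\ne\emptyset$ or $\dim X<\infty$.

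**Theorem 4.1.** *Suppose that* (CQ4) *and* (R) *hold, together with one of the following:*

(a) (LC) *and* (T);

(b) *$B\subset\Pi-L$, where $\Pi$ is the convex hull of a finite set.*

*Then the feasible point $x^*$ solves* (P) *if and only if* (KKT) *is consistent.*

**Proof.** Let $\xi\in(K\cap L)^+$. By (2.1) and (R), it suffices to find $\eta\in L^-$ with $\xi+\eta\in K^+$.

Assume (b). Put $N=K-L$, $V=\overline N$ and $W=\operatorname{span}(\Pi\cap V)$. Since $V$ is a subspace containing $L$,
$$B\cap V\subset(\Pi\cap V)-L. \tag{4.1}$$
Given $w\in W$ and $\varepsilon>0$, choose $z\in N$ with $\|w-z\|\le\varepsilon$. By (4.1), $w-z=\varepsilon\pi-l$ with $\pi\in\Pi\cap V$ and $l\in L$. Then $w-\varepsilon\pi=z-l\in N\cap W$. So the convex cone $N\cap W$ is dense in the finite dimensional space $W$, and therefore equals $W$. Using (4.1) again, $V\subset W-L\subset N$.

Thus $K-L=V$, and Lemma 2.2 applies with $M$ the identity, $Q=K$ and $P=-L$. It gives a linear $\eta$ on $V$ with $\eta\le0$ on $L$ and $\xi+\eta\ge0$ on $K$. By (4.1), $\eta$ is bounded below on $B\cap V$, so it is continuous. Extend it continuously to $X$.

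Assume (a). By (LC) and uniform boundedness, there is a nonempty finite symmetric set $\Sigma\subset X$ such that $\{\varphi\in L^+:\varphi\le1\text{ on }\Sigma\}$ is norm bounded. Rescale $\Sigma$ so that the bound is $1$, and let $\Pi=\operatorname{conv}\Sigma$. The set $\Pi-\overline L$ is closed, convex and contains $0$. Any $\varphi\in X^*$ that is at most $1$ on it has $\|\varphi\|\le1$. By separation, $B\subset\Pi-\overline L$. By (T), $\xi\ge0$ on $\overline K\cap\overline L$. So the argument for (b) applies to the cones $\overline K$ and $\overline L$. □

**Remark 4.1.** In (a), Example 4.1 shows that (CQ4) cannot be weakened to (CQ2), and Example 4.2 shows that (T) cannot be dropped. In fact, when $g_1\equiv-1$, (T) is necessary for the conclusion to hold for all continuous linear $f$. Each $\xi\in(K\cap L)^+$ is minimized over $F$ at $x^*$, and (KKT) for $f=\xi$ gives $\xi\in K^++L^+\subset(\overline K\cap\overline L)^+$. The bipolar theorem then gives (T).

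For polyhedral constraints no correction is needed. The following result is Corollaries 4.1 and 4.2 of [8], which are deduced there from the false theorem.

**Theorem 4.2.** *Let $g_2(x)=Ax-b$ with $A$ continuous and linear, and let $S_2$ be a polyhedral cone in a finite dimensional space $Y_2$. Suppose that* (CQ2) *holds, or any of* (CQ1), (CQ3), (CQ4). *Then the feasible point $x^*$ solves* (P) *if and only if* (KKT) *is consistent.*

**Proof.** By Proposition 3.1 we may assume (CQ2). Write $S_2=\{y:\beta_iy\ge0,\ i=1,\dots,m\}$, numbered so that $\beta_ig_2(x^*)=0$ exactly for $i\le n$. Put $Mz=(\beta_iAz)_{i\le n}\in\mathbb R^n$, so that $L=\{z:Mz\le0\}$. Let
$$V=\operatorname{span}MK,\qquad P=V\cap\mathbb R^n_+.$$
By Farkas' lemma, a linear functional on $V$ that is nonnegative on $P$ has the form $y\mapsto\mu\cdot y$ with $\mu\in\mathbb R_+^n$.

If such a functional is also nonnegative on $MK$, then $\mu\cdot M\in K^+\cap L^-$. By (CQ2) it vanishes on $MK$, hence on $V$. So the cone $MK+P$ lies in no half-space of $V$, and $MK+P=V$.

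Given $\xi\in(K\cap L)^+$, Lemma 2.2 with $Q=K$ now yields $\mu\in\mathbb R^n_+$ with $\xi+\mu\cdot M\in K^+$. Then $\lambda_2=\sum_{i\le n}\mu_i\beta_i$ and $\eta=A^*\lambda_2=\mu\cdot M$ satisfy (2.1). □

The corollaries in [8] also assert (LC) and (R). Both follow from Farkas' lemma, which gives $L^-=\{\mu\cdot M:\mu\in\mathbb R^n_+\}$.

**Remark 4.2.** In Example 4.1, take instead $C=\Lambda$, $g_2(x)=x_3-x_1$ and $S_2=\{0\}$. The program is partially finite, and (KKT) fails as before. Yet $\mathbb P_C^==\emptyset$ for the generating set obtained by deleting the ray through $(-1,0,1)$ from $\Lambda$. This explains our reading of (CQ2).

## 5. Characterization of optimality II

Now let $g_2(x)=Ax-b$ and $S_2=\{0\}$, where $A:X\to Y_2$ is continuous and linear and $Y_2$ is any Banach space. Then (KKT) reads
$$0\in\partial f(x^*)+\partial(\lambda_1g_1)(x^*)+A^*\lambda_2-(C-x^*)^+,\qquad\lambda_1\in S_1^+,\quad\lambda_1g_1(x^*)=0,\quad\lambda_2\in Y_2^*. \tag{5.1}$$
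Up to the sign of $\lambda_2$, this is the system in [8, Theorem 5.1]. That theorem assumes a closed range throughout, but we do not need it under (CQ5).

**Theorem 5.1.** *Let $C$ be closed. Suppose that* (CQ5) *holds, or that* (SCQ4) *holds and $A$ has closed range. Then the feasible point $x^*$ solves* (P) *if and only if* (5.1) *is consistent.*

**Proof.** Here $L=\ker A$, and (CQ5) says that $V=AK$ is a closed subspace. This also holds under the second hypothesis. Indeed, $A^{-1}(V)=K-L$ is then a closed subspace, so $V$ is a subspace. The open mapping theorem shows that $A(X)\setminus V=A(X\setminus A^{-1}(V))$ is open in $A(X)$, so $V$ is closed.

Let $\xi\in(K\cap L)^+$. Lemma 2.2, with $M=A$, $Q=K$ and $P=\{0\}$, gives a linear $\lambda$ on $V$ with $\xi+\lambda A\ge0$ on $K$. Put $C_0=(C-x^*)\cap B$. Then $\lambda\ge-\|\xi\|$ on $AC_0$. So $\lambda$ is continuous provided that $AC_0$ is a neighbourhood of $0$ in $V$.

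The set $U=AC_0\cap(-AC_0)$ is bounded, and it is absorbing in $V$ because $V=AK$. Hence
$$T:\ell^1(U)\to V,\qquad T\alpha=\sum_{u\in U}\alpha_u\,u,$$
is a bounded linear surjection between Banach spaces. Given $\|\alpha\|_1\le1$, choose $c_u\in C_0$ with $\alpha_uu=|\alpha_u|Ac_u$. Since $C_0$ is closed, bounded, convex and contains $0$, the series $\sum|\alpha_u|c_u$ converges to some $c\in C_0$, and $T\alpha=Ac$. So $AC_0$ contains the image under $T$ of the unit ball. By the open mapping theorem, this image is a neighbourhood of $0$.

Extend $\lambda$ to $\lambda_2\in Y_2^*$. Then (2.1) holds with $\eta=A^*\lambda_2$. □

We also recover [8, Corollary 5.1].

**Corollary 5.1.** *The conclusion of Theorem 5.1 holds if $C$ and the range of $A$ are closed, $D$ is finite dimensional, and* (SCQ1) *holds.*

**Proof.** The cone $\operatorname{cone}(C-D)=\operatorname{cone}(C-\hat x)+\ker A$ is the sum of a closed subspace and a finite dimensional one. It is therefore a closed subspace, and (SCQ4) holds. □

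## 6. Conclusion

The table lists the results of [8] treated here, with the reason why the multiplier from Lemma 2.2 is continuous in each case.

| Result in [8] | Status | Source of continuity |
|---|---|---|
| Theorem 4.1 | False as printed. True with (CQ4) in place of (CQ2) and with (T) added (Theorem 4.1) | A lower bound on a polytope |
| Corollaries 4.1, 4.2 | Proved in full (Theorem 4.2) | Finite dimension |
| Theorem 5.1, Corollary 5.1 | Proved in full, with no closed range needed under (CQ5) | Open mapping theorem on $\ell^1(U)$ |

In Table 1 of [8], the entries in row (LM2) follow from Theorems 4.2 and 5.1 and Corollary 5.1. The four entries in row (LM1) are refuted by Examples 4.1 and 4.2, and Theorem 4.1 replaces them.
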